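# BOOSTING STRONG RULES WITH OPTIMAL SAMPLE REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When base rules have no capacity bound, the statistical cost of boosting is measured against the number $m$ of samples needed for one call to the base learner. A base learner with edge $\gamma$ is called about $1/\gamma^2$ times, and existing efficient methods pay for every call, so they need order $m/\gamma^2$ samples. This paper presents CBoost, a polynomial-time method for agnostic boosting that needs only $\mathcal{O}(m/\gamma)$ samples. It applies to every convex Lipschitz loss and assumes neither bounded capacity nor stability. The generalization gaps of the base rules are never estimated. Their place is taken by the performance of the base learner on random labels. A matching lower bound shows that the sample size is optimal even among computationally unbounded methods. In particular, distribution-independent boosting has no computational-statistical gap for weak learners that tolerate a constant fraction of label errors.

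## 1 INTRODUCTION

Boosting calls a base learner many times on the same training samples. This reuse is harmless if the learner returns rules from a family of small capacity. Strong rules, such as neural networks, can memorize their training samples. What one rule memorizes then reaches later rules through the sample weights, even if those rules are trained on other samples.

The MBoost method (Anonymous, 2026) combines strong rules by penalizing each with an estimate of its generalization gap. Its guarantees depend on the accuracy of those estimates, which is left unanalyzed because the rounds share samples. Behind this difficulty is a more basic question: *if one strong rule can be learned from $m$ samples, how many samples are needed to boost it?*

With edge $\gamma$, boosting takes order $1/\gamma^2$ rounds. Drawing fresh samples in each round then costs order $m/\gamma^2$ samples, and sample compression gives no better bound. In the noiseless case, Blanc et al. (2024) observed that $\mathcal{O}(m/\gamma)$ samples suffice with unlimited computation. They asked whether an efficient method can do as well.

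This paper shows that $\mathcal{O}(m/\gamma)$ samples suffice in polynomial time for agnostic base learners, that is, learners that also work with noisy labels. The main contributions are as follows.

- We show that minimax prediction can be implemented with any computable upper bound on the best empirical edge. The bound need not be convex or continuous, and only its average on random labels affects the regret.
- We obtain risk bounds with one L1 penalty per base learner, valid under full sample reuse.
- We prove that combinations of total weight $B$ can be matched in polynomial time with excess risk $B\alpha\big(1+6\sqrt{m/(\gamma n)}\big)$. Here $n$ is the sample size and $\alpha$ is the smallest edge that the base learner is required to detect.
- We prove a matching lower bound. The question of Blanc et al. (2024) thus has a positive answer for noise-tolerant weak learners.

**Notation:** Bold letters denote vectors; $[N]=\{1,\dots,N\}$; $\mathrm{conv}(\mathcal H)$ is the set of finite convex combinations of elements of $\mathcal H$; $\mathrm{clip}(a)$ is the point of $[-1,1]$ closest to $a$; and $\boldsymbol\sigma$ is a vector of independent uniform signs whose length is clear from the context.

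## 2 PRELIMINARIES

This section reviews the closest results and states the assumptions.

### 2.1 RELATED WORK

Agnostic boosting methods use order $1/\gamma^2$ calls to a base learner with edge $\gamma$ (Kalai & Kanade, 2009; Feldman, 2010). Recent methods reuse samples more effectively and reach near-optimal sample sizes in terms of the capacity of the returned rules (Ghai & Singh, 2024; 2025; da Cunha et al., 2025; 2026). Larsen & Ritzert (2022) give the corresponding noiseless result, and Cortes et al. (2014) allow several families of different capacities. These guarantees become vacuous when the returned rules are unrestricted.

Blanc et al. (2024) measure the cost of boosting in terms of $m$, as we do. They show that $\tilde\Omega(m/\gamma^2)$ samples can be necessary if the weak learner works only on smooth distributions. For learners that work on all distributions, they give an $\Omega(m/\gamma)$ lower bound and an inefficient matching upper bound. Their Remark 2.1 asks for an efficient one.

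Our method builds on the potential of Cover (1965) for predicting binary sequences. It also uses the evaluation of that potential by random playout, together with randomized rounding of gradients (Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012). These techniques need a potential that changes little when one label changes. This is ensured by optimizing over the reference family or over a relaxation of it (Rakhlin & Sridharan, 2015). Similarly, the batch-to-online conversion of Kakade & Kalai (2005) uses a proper learner. The step by which we remove this requirement resembles the online tampering used for computational concentration of measure (Etesami et al., 2020).

The fit to random labels has long served as an empirical measure of capacity (Vapnik et al., 1994; Zhang et al., 2017). Procedures that recognize random labels also yield learners (Vadhan, 2017; Kothari & Livni, 2018; Daskalakis & Golowich, 2024). Those reductions start from different oracles than ours and increase the sample size polynomially.

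### 2.2 PROBLEM FORMULATION

We observe $n$ independent samples from a distribution $\mathrm p^*$ on $\mathcal X\times\{-1,+1\}$, and we write $N=n+1$. A score function $f:\mathcal X\to\mathbb R$ has risk $R(f)=\mathbb E_{\mathrm p^*}\{\ell(f(x),y)\}$, where $\ell(\cdot,y)$ is convex and 1-Lipschitz with subgradient $\ell'(\cdot,y)$.

Examples are the log-loss $\log(1+e^{-yv})$ and the hinge loss $\max(1-yv,0)$. For $v\in[-1,1]$, the hinge loss is twice the error probability of a random label with mean $v$. Hence the results also cover classification error.

A rule is a function $\hbar:\mathcal X\to[-1,1]$, and its edge under a distribution $\mathrm p$ is
$$\mathrm{edge}(\mathrm p,\hbar)=\mathbb E_{\mathrm p}\{y\,\hbar(x)\}.$$
Performance is compared with combinations of rules from a reference family $\mathcal H$. As in Anonymous (2026), reference families are closed under negation. The method accesses $\mathcal H$ only through a base learner.

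**Definition 1.** Let $\alpha,\gamma\in(0,1]$ and $m\ge1$. An *$(\alpha,\gamma,m)$-base learner* for $\mathcal H$ is a possibly randomized map $A$ from $m$ labeled samples to rules such that, for every finitely supported distribution $\mathrm p$,
$$\sup_{\hbar\in\mathcal H}\mathrm{edge}(\mathrm p,\hbar)\ge\alpha\quad\Longrightarrow\quad \mathbb E_{S\sim \mathrm p^m}\{\mathrm{edge}(\mathrm p,A(S))\}\ge\gamma. \tag{1}$$

This is the weak agnostic learning condition of Kalai et al. (2008) and Feldman (2010), stated in expectation. Theorem 3 also treats learners that succeed only with constant probability. The rule $A(S)$ need not belong to $\mathcal H$, and it may interpolate or encode $S$.

## 3 MINIMAX PREDICTION WITH GENERAL BASE LEARNERS

For instances $\mathbf x\in\mathcal X^N$ and signs $\mathbf z\in\{-1,+1\}^N$, the best empirical edge is
$$c(\mathbf x,\mathbf z)=\sup_{\hbar\in\mathcal H}\frac1N\sum_{i=1}^N z_i\hbar(x_i).$$
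A base learner does not compute this quantity, but it can bound it from above. If the learner finds no edge, then by (1) no reference rule has a large edge.

**Definition 2.** A *certificate* for $\mathcal H$ is a randomized procedure $\rho(\mathbf x,\mathbf z)$, bounded in absolute value by some $\rho_{\max}$, such that $\mathbb E\{\rho(\mathbf x,\mathbf z)\}\ge c(\mathbf x,\mathbf z)$ for every fixed $\mathbf x$ and $\mathbf z$. Its *random-label value* is
$$\lambda(\mathbf x)=\mathbb E\{\rho(\mathbf x,\boldsymbol\sigma)\}.$$
We write $\lambda$ for the mean of $\lambda(\mathbf x)$ over $N$ independent instances from $\mathrm p^*$.

For example, suppose that on every labeling a learner's training edge is at least $c(\mathbf x,\mathbf z)-\alpha$. Its training edge plus $\alpha$ is then a certificate, and $\lambda$ is $\alpha$ plus its average fit to random labels.

Consider the following game, in which $\mathbf x$ is known. At step $t$ we predict $u_t\in[-1,1]$, observe a sign $s_t$, and gain $s_tu_t$. The aim is to gain almost as much as the best rule in $\mathcal H$. In boosting, $s_t$ is a rounded negative gradient of the loss.

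CBoost maintains *proxy signs* $z_1,z_2,\dots$, which may differ from the observed signs. Given the earlier proxy signs $\mathbf z_{<t}$, let
$$a_t^*=\frac N2\,\mathbb E\Big\{\rho\big(\mathbf x,(\mathbf z_{<t},+1,\boldsymbol\sigma)\big)-\rho\big(\mathbf x,(\mathbf z_{<t},-1,\boldsymbol\sigma)\big)\Big\}, \tag{2}$$
where the expectation is over $\boldsymbol\sigma$ and the randomness of $\rho$. With $a_t$ an estimate of $a_t^*$, the prediction and the next proxy sign are
$$u_t=\mathrm{clip}(a_t),\qquad z_t=\begin{cases}s_t&\text{if }|a_t|\le1,\\ -\mathrm{sign}(a_t)&\text{if }|a_t|>1.\end{cases} \tag{3}$$

**Theorem 1.** For any certificate for $\mathcal H$, any signs $s_1,\dots,s_N$, any estimates $a_1,\dots,a_N$, and any $\hbar\in\mathrm{conv}(\mathcal H)$, the predictions in (3) satisfy
$$\sum_{t=1}^N s_t\hbar(x_t)-\sum_{t=1}^N s_tu_t\le N\lambda(\mathbf x)+\sum_{t=1}^N|a_t-a_t^*|. \tag{4}$$

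*Proof.* See Appendix B. □

If $\rho=c$, then $|a_t^*|\le1$. With exact estimates, (3) is then Cover's minimax strategy and $\lambda(\mathbf x)$ is the Rademacher complexity of $\mathcal H$.

A certificate built from strong rules can instead change drastically with one label. The strategy would then call for a prediction outside $[-1,1]$, and clipping alone would invalidate its analysis. At such a step, (3) records the sign that lowers the certificate, whichever sign is observed. A false record changes the gain of any reference rule by at most 2. It also lowers the expected value of $N\rho$, relative to the true record, by $2|a_t^*|>2$. Up to estimation error, each false record therefore pays for itself.

## 4 THEORETICAL ANALYSIS

CBoost applies (3) to each available certificate and mixes the predictions with exponential weights, as specified in Algorithm 1. The next theorem bounds the risk of the resulting score $\hat f$, averaged over the training samples and the internal randomness.

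**Theorem 2.** Let $\rho_1,\dots,\rho_T$ be certificates for $\mathcal H_1,\dots,\mathcal H_T$ with random-label values $\boldsymbol\lambda=[\lambda_1,\dots,\lambda_T]^\top$, and let $B,\eta>0$. For every $\mathrm p^*$ and every $f=\sum_k\mu_k\hbar_k$ with $\hbar_k\in\mathrm{conv}(\mathcal H_k)$, $\mu_k\ge0$, and $\sum_k\mu_k=B$,
$$\mathbb E\{R(\hat f)\}\le R(f)+\boldsymbol\lambda^\top\boldsymbol\mu+B\sqrt{\frac{2\log T}{N}}+B\eta. \tag{5}$$

*Proof.* See Appendix C. □

Combinations of total weight below $B$ are covered by adding the family $\{0\}$ with the zero certificate. The penalty in (5) has the weighted L1 form found in Cortes et al. (2014) and Anonymous (2026). There, the weights are capacities of families or gaps of fitted rules. Here they do not depend on the labels, so reusing labels cannot bias them. The algorithm does not need to know them.

The next theorem shows that every base learner provides a good certificate.

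**Theorem 3.** Let $r=\alpha\sqrt{m/(\gamma N)}$. The following statements hold.

1) Every $(\alpha,\gamma,m)$-base learner for $\mathcal H$ yields a certificate with $\lambda\le\alpha+5r$. With this certificate and $\eta=r$, for every $\mathrm p^*$ and $B>0$,
$$\mathbb E\{R(\hat f)\}\le\inf_{f\in B\,\mathrm{conv}(\mathcal H)}R(f)+B\alpha\Big(1+6\sqrt{\frac{m}{\gamma n}}\Big). \tag{6}$$

2) If the conclusion of (1) is replaced by "$\mathrm{edge}(\mathrm p,A(S))\ge\gamma$ with probability at least $1/2$", then (6) holds with the additional term $2B\alpha\log_2(2/\alpha)/(\gamma\sqrt n)$.

In both cases, the numbers of base-learner calls, rule evaluations, and other operations are polynomial in $n$, $m$, $1/\alpha$, and $1/\gamma$.

*Proof.* See Appendix D. □

The term $B\alpha$ reflects the edges that the base learner is allowed to miss, and it also appears when boosting with unlimited samples. By (6), the excess risk is at most twice that term once
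$$n\ge36\,m/\gamma.$$
The sample overhead is thus the square root of the usual number of rounds. For learners with constant success probability, the extra cost is additive and independent of $m$.

The reason for the improvement is as follows. A rule determined by $m$ of the $n$ samples has a compression-based generalization bound of order at least $\sqrt{m/n}$. This falls below $\gamma$ only when $n\gtrsim m/\gamma^2$. On random labels, however, a rule trained on a random subsample has expected edge at most $m/n$, because it can only gain on the samples it has seen. Theorem 1 allows the second quantity to replace the first.

The next theorem shows that the sample-dependent term in (6) cannot be improved.

**Theorem 4.** Let $B\ge1$ and $\gamma\le(B\alpha)^2/2$. There exist a family $\mathcal H$ of rules with values in $\{-1/B,1/B\}$ and an $(\alpha,\gamma,m)$-base learner for it such that the following statements hold for every learning method. The method may know $\mathcal H$ and the distribution of instances, and may use unlimited computation.

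1) For the hinge loss and every $n\ge1$, some $\mathrm p^*$ gives
$$\mathbb E\{R(\hat f)\}-\inf_{f\in B\,\mathrm{conv}(\mathcal H)}R(f)\ge\frac1{12}\min\Big(1,\ B\alpha\sqrt{\frac m{\gamma n}}\Big). \tag{7}$$

2) For the log-loss and every $n\le B^2\alpha^2m/(8\gamma)$, some $\mathrm p^*$ gives excess risk larger than $1/20$.

*Proof.* See Appendix E. □

In this range of parameters, the number of samples needed for excess hinge risk $\varepsilon\in[2B\alpha,1/12)$ is therefore
$$\Theta\Big(\frac{B^2\alpha^2}{\varepsilon^2}\cdot\frac m\gamma\Big),$$
both for polynomial-time methods and for unrestricted ones. The case $B=1$ is agnostic classification with binary reference rules.

For the log-loss, take $\alpha\le1/50$, $B=1/(50\alpha)$, and $\gamma\le1/5000$. Then $\Theta(m/\gamma)$ samples are necessary and sufficient for excess risk $1/20$. This includes accurate base learners, whose $\gamma$ is of the same order as $\alpha$.

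The results also apply to the question of Blanc et al. (2024).

**Corollary 5.** Fix $\delta\in(0,1/2)$, and let $\mathcal H$ be a class of binary concepts closed under negation. Suppose an efficient learner uses $m$ samples and has expected edge at least $\gamma$ on every distribution under which some concept has error at most $\delta$. Then $\mathcal H$ can be PAC learned to accuracy $0.99$ from $\mathcal O_\delta(m/\gamma)$ samples, with time overhead polynomial in $m/\gamma$.

*Proof.* See Appendix D. □

## 5 LEARNING ALGORITHM

Algorithm 1 places the test instance at a random position among the training samples and plays the game of Section 3 up to that position. All its random choices can be fixed in advance, so that $\hat f$ is an ordinary function of $x$.

**Algorithm 1** CBoost

**Input:** $n$ training samples, instance $x$, certificates $\rho_1,\dots,\rho_T$ bounded by $\rho_{\max}$, parameters $B,\eta$
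**Output:** score $\hat f(x)$

1. Set $Q\leftarrow\lceil(N\rho_{\max}/\eta)^2\rceil$ and $\beta\leftarrow\sqrt{2\log(T)/N}$.
2. Draw $\tau$ uniformly from $[N]$ and insert $x$ at position $\tau$ among the training samples. Renumber the instances as $\mathbf x=(x_1,\dots,x_N)$, with labels $y_t$ for $t\ne\tau$.
3. For $t=1,\dots,\tau$:
   - (a) For each $k$, compute $a_{t,k}$ by replacing the expectation in (2) with an average of $Q$ independent draws, using $\rho_k$ and the proxy signs $z_{1,k},\dots,z_{t-1,k}$.
   - (b) Set $u_{t,k}\leftarrow\mathrm{clip}(a_{t,k})$.
   - (c) Set $v_t\leftarrow B\sum_kw_{t,k}u_{t,k}$, where the weights $w_{t,k}\propto\exp(\beta\sum_{i<t}s_iu_{i,k})$ sum to one.
   - (d) If $t=\tau$, return $v_t$.
   - (e) Draw $s_t\in\{-1,+1\}$ with mean $-\ell'(v_t,y_t)$.
   - (f) For each $k$, set $z_{t,k}\leftarrow s_t$ if $|a_{t,k}|\le1$, and $z_{t,k}\leftarrow-\mathrm{sign}(a_{t,k})$ otherwise.

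The certificate in Theorem 3 runs the base learner at several levels of artificial label noise. For $\theta\in(0,1]$, let $\mathrm p_{\mathbf z,\theta}$ be the distribution that draws $i$ uniformly from $[N]$ and outputs $x_i$ with the following label. With probability $\theta$ the label is a copy of $z_i$, and otherwise it is a uniform sign.

A *trial* at level $\theta$ trains $\hbar^+$ on $m$ samples from $\mathrm p_{\mathbf z,\theta}$ and $\hbar^-$ on $m$ samples from $\mathrm p_{-\mathbf z,\theta}$. It returns the average of their edges,
$$\frac{\theta}{2N}\sum_{i=1}^Nz_i\big(\hbar^+(x_i)-\hbar^-(x_i)\big). \tag{8}$$

Let $b_j=2^j(\alpha+2r)$ and $\theta_j=\alpha/b_j$ for $j\ge0$. Let $\hat e_j$ be the average of $L=\lceil16/(\gamma r)^2\rceil$ independent trials at level $\theta_j$. The certificate is
$$\rho(\mathbf x,\mathbf z)=\min(b_0,1)+\frac1\gamma\sum_{j:\,b_j\le1}b_j\,|\hat e_j|. \tag{9}$$
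Level $j$ detects whether some reference rule has empirical edge at least $b_j$.

The $b_j$ in the sum add up to at most 2, so we can take $\rho_{\max}=3/\gamma$. One evaluation of (9) makes at most $2L\log_2(2/\alpha)$ calls, and Algorithm 1 evaluates each certificate at most $2NQ$ times. For $n$ of order $m/\gamma$, a prediction uses $\mathcal O\big(n^3\log(2/\alpha)/(\alpha\gamma)^4\big)$ calls.

## 6 CONCLUSION

An agnostic base learner that needs $m$ samples for edge $\gamma$ can be boosted in polynomial time from $\mathcal O(m/\gamma)$ samples, and this is optimal. The guarantee allows arbitrary base rules and unrestricted reuse of the samples. It rests on two facts: a learner's performance on random labels is easy to bound, and minimax prediction can turn that bound into a risk guarantee without any stability.

**Limitations and future work:** The polynomial number of calls is large, and the base learner is called at prediction time. Thus CBoost is not yet a practical replacement for a fixed ensemble, and the results do not validate the held-out estimates of MBoost. The risk bounds hold in expectation. The base learner must work on all finitely supported distributions and cannot keep state between calls. Two cases remain open. Corollary 5 does not cover weak learners that work only on noiseless labels, and Theorem 4 does not cover $\gamma>(B\alpha)^2/2$.

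## APPENDICES

## A RANDOM-LABEL LEMMA

The proof of Theorem 3 uses the following bound, which holds for any map $A$ from $m$ samples to rules.

**Lemma 6.** Fix $\mathbf x$, and let $e_\theta(\mathbf z)$ be the expectation of the trial (8) for fixed $\mathbf z$. For uniformly random $\mathbf z$,
$$\mathbb E|e_\theta(\mathbf z)|\le\frac52\,\kappa,\qquad\text{where }\kappa=\frac{\theta^2m}{N}.$$

*Proof.* Since $|e_\theta|\le1$, we may assume $\kappa\le1/2$. Let $F_i(\mathbf z)=\mathbb E\{A(S)(x_i)\}$ for $S\sim\mathrm p_{\mathbf z,\theta}^m$, and let $G_i(\mathbf z)=(F_i(\mathbf z)-F_i(-\mathbf z))/2$. Write $G_i=U_i+z_iD_i$, where $U_i$ and $D_i$ do not depend on $z_i$. Then
$$e_\theta(\mathbf z)=\frac\theta N\sum_iz_iG_i=\frac\theta N\Big(\sum_iD_i+\sum_iz_iU_i\Big). \tag{10}$$

For the first sum, the sample contains a copy of $z_i$ with probability at most $\theta m/N$. Changing $z_i$ therefore changes $F_i$, and hence $G_i$, by at most $2\theta m/N$. It follows that $|D_i|\le\theta m/N$ and
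$$\Big|\sum_iD_i\Big|\le\theta m. \tag{11}$$

For the second sum, we bound the Fourier coefficients $\hat F_i(I)=\mathbb E\{F_i(\mathbf z)\prod_{j\in I}z_j\}$ for $I\subseteq[N]$. Regard $S$ as recording the drawn indices along with their labels. Let $n_j$ be the number of times index $j$ is drawn, and let $\zeta_j=\mathbb E\{z_j\mid S\}$.

Given the drawn indices, the variables $\zeta_j$ are independent and have mean zero. The products $\zeta_I=\prod_{j\in I}\zeta_j$ are therefore orthogonal. Given $S$, the signs $z_j$ are independent, so
$$\hat F_i(I)=\mathbb E\{A(S)(x_i)\,\zeta_I\}. \tag{12}$$

Now fix the indices and reveal the labels of index $j$ one at a time. If the current posterior mean of $z_j$ is $\zeta$ with $|\zeta|<1$, the next label equals $y$ with probability $(1+\theta\zeta y)/2$. The mean then becomes $(\zeta+\theta y)/(1+\theta\zeta y)$. This martingale increment has conditional second moment
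$$\frac{\theta^2(1-\zeta^2)^2}{1-\theta^2\zeta^2}\le\theta^2.$$
If $|\zeta|=1$, the increment is zero. Hence $\zeta_j$ has conditional second moment at most $n_j\theta^2$, and
$$\mathbb E\{\zeta_I^2\}\le\theta^{2|I|}\,\mathbb E\prod_{j\in I}n_j=\theta^{2|I|}\,\frac{m(m-1)\cdots(m-|I|+1)}{N^{|I|}}\le\kappa^{|I|}.$$
Since $|A(S)(x_i)|\le1$, Bessel's inequality and (12) give
$$\sum_I\kappa^{-|I|}\hat F_i(I)^2\le1. \tag{13}$$

The coefficient $\hat G_i(I)$ equals $\hat F_i(I)$ for odd $|I|$ and is zero otherwise. Parseval's identity, the Cauchy–Schwarz inequality, and (13) yield
$$
\begin{aligned}
\mathbb E\Big(\sum_iz_iU_i\Big)^2&=\sum_{J\subseteq[N]}\Big(\sum_{i\in J}\hat G_i(J\setminus\{i\})\Big)^2\le\sum_i\sum_I(|I|+1)\,\hat G_i(I)^2\\
&\le N\max_{k\text{ odd}}(k+1)\kappa^k=2N\kappa=2\theta^2m.
\end{aligned}
$$
Together with (10), (11), and $m\ge1$, this gives
$$\mathbb E|e_\theta|\le\frac{\theta^2(m+\sqrt{2m})}{N}\le(1+\sqrt2)\kappa.\qquad\square$$

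## B PROOF OF THEOREM 1

For a fixed prefix $z_1,\dots,z_t$, define
$$V_t=N\,\mathbb E\{\rho(\mathbf x,(z_1,\dots,z_t,\boldsymbol\sigma))\}.$$
Then $V_0=N\lambda(\mathbf x)$. Since $V_{t-1}$ is the average of the two possible values of $V_t$, we have $V_t-V_{t-1}=z_ta_t^*$.

The certificate is valid for every sign vector, and in particular for the proxy signs $\mathbf z$. Hence, for every $\hbar\in\mathrm{conv}(\mathcal H)$,
$$\sum_tz_t\hbar(x_t)\le V_N=N\lambda(\mathbf x)+\sum_tz_ta_t^*. \tag{14}$$

Each step satisfies
$$z_ta_t+|s_t-z_t|\le s_tu_t. \tag{15}$$
There are three cases.

- If $|a_t|\le1$, then $z_t=s_t$ and $u_t=a_t$, so equality holds.
- If $a_t>1$, then $z_t=-1$ and $u_t=1$. The left side is $-a_t+1+s_t\le s_t$.
- If $a_t<-1$, then $z_t=1$ and $u_t=-1$. The left side is $a_t+1-s_t\le-s_t$.

Using $|\hbar|\le1$, then (14), and then (15), we obtain
$$
\begin{aligned}
\sum_ts_t\hbar(x_t)&\le\sum_tz_t\hbar(x_t)+\sum_t|s_t-z_t|\\
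&\le N\lambda(\mathbf x)+\sum_t\big(z_ta_t+|s_t-z_t|\big)+\sum_t|a_t-a_t^*|\\
&\le N\lambda(\mathbf x)+\sum_ts_tu_t+\sum_t|a_t-a_t^*|.\qquad\square
\end{aligned}
$$

## C PROOF OF THEOREM 2

Consider a full run of the loop in Algorithm 1, without step (d), on $N$ independent labeled samples from $\mathrm p^*$. The score $v_t$ uses all the instances but only the labels $y_1,\dots,y_{t-1}$. Inserting an independent test sample at any fixed position among the training samples produces $N$ independent samples. Since $\tau$ is uniform,
$$\mathbb E\{R(\hat f)\}-R(f)=\frac1N\sum_t\mathbb E\{\ell(v_t,y_t)-\ell(f(x_t),y_t)\}.$$
By convexity, the difference inside the expectation is at most $-\ell'(v_t,y_t)(f(x_t)-v_t)$. The choice of $s_t$ then gives
$$\mathbb E\{R(\hat f)\}-R(f)\le\frac1N\,\mathbb E\sum_ts_t\big(f(x_t)-v_t\big). \tag{16}$$

For any gains in $[-1,1]$, exponential weights over $T$ experts with rate $\beta=\sqrt{2\log(T)/N}$ have regret at most $\sqrt{2N\log T}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). Apply this to the gains $s_tu_{t,k}$. Since $\mu_k\ge0$ and $\sum_k\mu_k=B$,
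$$\sum_k\mu_k\sum_ts_tu_{t,k}\le\sum_ts_tv_t+B\sqrt{2N\log T}.$$

Now apply Theorem 1 to each $\hbar_k$, multiply by $\mu_k$, and add. For every realization,
$$\sum_ts_t\big(f(x_t)-v_t\big)\le\sum_k\mu_k\Big(N\lambda_k(\mathbf x)+\sum_t|a_{t,k}-a_{t,k}^*|\Big)+B\sqrt{2N\log T}. \tag{17}$$

Given the instances and the earlier steps, $a_{t,k}$ is an average of $Q$ independent variables. Each has mean $a_{t,k}^*$ and absolute value at most $N\rho_{\max}$. Therefore
$$\mathbb E|a_{t,k}-a_{t,k}^*|\le\frac{N\rho_{\max}}{\sqrt Q}\le\eta.$$
Taking expectations in (17) and substituting in (16) proves (5). □

## D PROOFS OF THEOREM 3 AND COROLLARY 5

For the first part of the theorem, we begin by showing that (9) is a certificate. Fix $\mathbf x$ and $\mathbf z$, and let $c=c(\mathbf x,\mathbf z)\le1$. If $c<b_0$, then $\rho\ge\min(b_0,1)\ge c$.

Otherwise, let $j^*$ be the largest index with $b_{j^*}\le c$. For $j\le j^*$, the best edge in $\mathcal H$ under $\mathrm p_{\mathbf z,\theta_j}$ is $\theta_jc\ge\alpha$. The same holds under $\mathrm p_{-\mathbf z,\theta_j}$ because $\mathcal H$ is closed under negation. By (1), $\mathbb E|\hat e_j|\ge e_{\theta_j}(\mathbf z)\ge\gamma$. Therefore
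$$\mathbb E\{\rho\}\ge b_0+\sum_{j\le j^*}b_j=2b_{j^*}>c. \tag{18}$$

Next we bound the random-label value. Each trial lies in $[-1,1]$, so Lemma 6 gives, for uniform $\mathbf z$,
$$\mathbb E|\hat e_j|\le\frac{5\theta_j^2m}{2N}+\frac1{\sqrt L}\le\frac{5\gamma r^2}{2b_j^2}+\frac{\gamma r}4.$$
The indices in (9) satisfy $\sum_j1/b_j\le2/b_0\le1/r$ and $\sum_jb_j\le2$. Hence, for every $\mathbf x$,
$$\lambda(\mathbf x)\le(\alpha+2r)+\frac52r+\frac12r=\alpha+5r.$$
Theorem 2 with $T=1$ and $\eta=r$ bounds the excess risk by $B(\alpha+6r)$, which implies (6).

For the second part, replace $\hat e_j$ in (9) by $2\,\mathrm{edge}(\mathrm p_{\mathbf z,\theta_j},\hbar)$, where $\hbar$ comes from one call on $m$ samples from $\mathrm p_{\mathbf z,\theta_j}$. We can take $\rho_{\max}=5/\gamma$. For $j\le j^*$ we again have $\mathbb E|\hat e_j|\ge\gamma$, so (18) still holds.

For uniform $\mathbf z$, let $J$ be the set of indices whose signs were copied into the sample. Then $\mathbb E|J|\le\theta_jm$. Given $J$ and $\hbar$, the signs outside $J$ are independent and uniform. It follows that $\mathbb E|\sum_iz_i\hbar(x_i)|\le\theta_jm+\sqrt N$, and so
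$$\mathbb E|\hat e_j|\le\frac{2\gamma r^2}{b_j^2}+\frac{2\alpha}{b_j\sqrt N}.$$
There are at most $\log_2(2/\alpha)$ levels, so
$$\lambda\le\alpha+4r+\frac{2\alpha\log_2(2/\alpha)}{\gamma\sqrt N}.$$
The claim follows from Theorem 2.

In both parts, $1/r\le\sqrt N/\alpha$, so $Q$ and $L$ are polynomial in $n$, $1/\alpha$, and $1/\gamma$. Each call requires drawing $m$ samples and evaluating one rule at $N$ instances. This proves the statement on running time. □

For Corollary 5, take $\alpha=1-2\delta$, $B=1$, the hinge loss, and $n=\lceil36m/(\gamma\delta^2)\rceil$. If the labels are given by a concept in $\mathcal H$, then (6) gives $\mathbb E\{R(\hat f)\}\le1-\delta$.

Thresholding $\hat f$ at a uniform point of $[-1,1]$ gives a classifier with expected error at most $(1-\delta)/2$. By Markov's inequality, its error is at most $1/2-\delta/4$ with probability at least $\delta/2$. This holds for every distribution of instances.

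We thus have a weak learner whose advantage and confidence depend only on $\delta$. Repetition with validation, followed by standard boosting (Freund, 1995), reaches accuracy $0.99$ with any fixed confidence. These steps multiply the sample size by a factor that depends only on $\delta$ and that confidence. □

## E PROOF OF THEOREM 4

The construction extends to noisy labels the memorization argument behind the $\Omega(m/\gamma)$ bound of Blanc et al. (2024).

Let $K=B^2\alpha^2/\gamma\ge2$ and $d=\lfloor mK/2\rfloor$. Then $d\ge mK/4$ and $1+d/m\le K$. Take $\mathcal X=[d]$ and $\mathcal H=\{-1/B,1/B\}^{\mathcal X}$. At each instance, the base learner predicts the label of its first occurrence in the sample, and it predicts zero if the instance does not occur.

To verify (1), consider a distribution with masses $p_x$ and conditional label means $g_x$, and discard the instances of mass zero. Instance $x$ occurs in the sample with probability
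$$q_x=1-(1-p_x)^m\ge\frac{mp_x}{1+mp_x},$$
so $p_x/q_x\le p_x+1/m$. The expected edge of the learner is $E=\sum_xp_xq_xg_x^2$. If some rule in $\mathcal H$ has edge at least $\alpha$, the Cauchy–Schwarz inequality gives
$$B^2\alpha^2\le\Big(\sum_xp_x|g_x|\Big)^2\le E\sum_x\frac{p_x}{q_x}\le E\Big(1+\frac dm\Big)\le EK.$$
Thus $E\ge\gamma$, as required.

For both lower bounds, draw $\boldsymbol\nu$ uniformly from $\{-1,+1\}^d$. Let $x$ be uniform on $[d]$, and let $y$ have conditional mean $\theta\nu_x$. The score $f(x)=\nu_x$ belongs to $B\mathcal H$. It suffices to bound the excess risk over $f$ on average over $\boldsymbol\nu$.

For the first part, set $\theta=\frac12\min(1,\sqrt{d/(2n)})$. Clipping does not increase the hinge loss, so we may assume $|\hat f|\le1$. The average excess risk is then
$$\frac\theta d\sum_x\big(1-\mathbb E\{\nu_x\hat f(x)\}\big).$$
Fix all coordinates of $\boldsymbol\nu$ except $\nu_x$. The two resulting laws of the training samples have Kullback–Leibler divergence
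$$\frac nd\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{4n\theta^2}d\le\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$, so $\mathbb E\{\nu_x\hat f(x)\}\le1/2$. The excess risk is therefore at least
$$\frac\theta2\ge\frac14\min\Big(1,\sqrt{\frac{mK}{8n}}\Big),$$
which implies (7) because $4\sqrt8<12$.

For the second part, set $\theta=\tanh(1/2)$, so that $f$ is the Bayes score for the log-loss. The excess risk is then nonnegative at every instance. Since $n\le mK/8\le d/2$, the test instance is absent from the training samples with probability at least $1/2$.

On that event, the test label is uniform given everything the method observes, so the method's expected loss is at least $\log2>0.693$. The loss of $f$ is the binary entropy of $1/(1+e^{-1})$, which is less than $0.583$. The average excess risk therefore exceeds $0.11/2>1/20$. □
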